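\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\spl}{\mathfrak{sl}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{Approximation of the matrix exponential in coordinates
  of the second kind: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Lie-group integrators call for approximants of $\exp(tB)$ that lie in
  a group of $n\times n$ matrices whenever $B$ lies in its Lie algebra.
  Celledoni and Iserles built such approximants as products of
  exponentials of basis elements with polynomial coefficients. By a long
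  calculation with nested commutators they reached order four in
  $\Oh(n^3)$ operations for $\so(n)$.

  We give a short proof that uses neither structure constants nor the
  Baker--Campbell--Hausdorff formula. For any basis, one recursion
  yields the approximants of every order $p$, both one-sided and time
  symmetric. For the standard bases of $\so(n)$ and $\spl(n)$ it costs
  $\Oh(p^3n^3)$ flops. For $\so(n)$, with the standard basis in
  lexicographic order, we find a closed formula for the entries of the
  leading error of the Strang splitting. It lowers the leading cost of
  the time-symmetric fourth-order approximant from $11\frac12n^3$ to
  $6\frac12n^3$ flops.
\end{abstract}

\section{Introduction}

A numerical method for a differential equation on a matrix Lie group $G$
typically takes its step in the Lie algebra $\g$ and returns to $G$ by
exponentiation. If $\exp(tB)$, $B\in\g$, is replaced by an approximant
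$F(tB)$, then the numerical solution stays on the group only if
$F(tB)\in G$. Products of exponentials of elements of $\g$ have this
property automatically. The best known is the Strang splitting, which
has order two and can be raised to order four by the composition of
\citet{Yoshida}. With the low-rank splittings of \citet{CI00}, these two
methods cost $4n^3$ and $12n^3$ flops respectively.

\citet{CI01} proposed to keep the number of factors fixed and to gain
accuracy by adjusting their coefficients. Let
$G\subseteq\mathrm{GL}(n,\mathbb{R})$ be a Lie subgroup and let
$V_1,\dots,V_d$ be an ordered basis of $\g$. For $X=\sum_\nu x_\nu V_\nu$
consider the one-sided and the palindromic product,
\begin{align*}
  \Phi(X)&=\e^{x_1V_1}\e^{x_2V_2}\cdots\e^{x_dV_d},\\
  \Psi(X)&=\e^{x_dV_d/2}\cdots\e^{x_2V_2/2}\,\e^{x_1V_1}\,
           \e^{x_2V_2/2}\cdots\e^{x_dV_d/2}.
\end{align*}
Their main result is that polynomial coefficients $x_\nu=\alpha_\nu(t)$
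give any prescribed order, and that with a suitable basis orders up to
four are available in $\Oh(n^3)$ flops. In $\so(n)$ their counts are
$3n^3$ for $\Phi$ at order two and $11\frac12n^3$ for $\Psi$ at order
four. They do not state this as a numbered theorem, so we collect it
below, in a stronger form.

As they do, we count additions and multiplications separately. The
exponential of a matrix of bounded size counts as $\Oh(1)$ flops; in our
examples it needs only elementary scalar functions. We call a basis
\emph{local} if each $V_\nu$ vanishes outside a principal submatrix of
order at most $m$, with $m$ independent of $n$, and the coordinates of
any element of $\g$ can be found in $\Oh(n^2)$ flops. The standard bases
of $\so(n)$, $\spl(n)$ and the Lorentz algebra, recalled in Section~3,
are local.

\begin{theorem}\label{thm}
  Let $B\in\g$, let $p\ge1$ and let $\Theta$ be either $\Phi$ or $\Psi$.
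  \begin{itemize}
  \item[(a)] There is exactly one $\g$-valued polynomial
    $X_p(t)=\sum_\nu\alpha_\nu(t)V_\nu$ of degree at most $p$, with
    $X_p(0)=O$, such that $F(tB)=\Theta(X_p(t))\in G$ satisfies
    \[
      F(tB)=\e^{tB}+\Oh(t^{p+1}),\qquad t\to0.
    \]
    If $\Theta=\Psi$ then $X_p$ is odd and $F$ is time symmetric, that
    is, $F(tB)F(-tB)=I$.
  \item[(b)] For a local basis, in any ordering, the polynomials
    $\alpha_\nu$ and the matrix $F(tB)$ can be computed in
    $\Oh(p^3n^3)$ flops.
  \item[(c)] For $\g=\so(n)$ with the standard basis in lexicographic
    order, the total cost is at most $3n^3+\Oh(n^2)$ flops if
    $\Theta=\Phi$, $p=2$, and at most $6\frac12n^3+\Oh(n^2)$ flops if
    $\Theta=\Psi$, $p=4$.
  \end{itemize}
\end{theorem}

The original argument works inside $\g$. It obtains order conditions for
$\Phi$ by repeated differentiation of the equation of \citet{WN}, and
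for $\Psi$ from the Baker--Campbell--Hausdorff (BCH) formula. It then
reduces the resulting sums of commutators with tables of structure
constants, which for order four in $\so(n)$ takes several pages. We
work with ordinary matrix products instead. Each new coefficient of
$X_p$ is the leading error of the previous approximant, and this error
is found by multiplying out the factors. That proves (a) and (b). For
(c) we need two further observations: a cubic term in a product of
exponentials can be indexed by its middle factor, and two pairs of
indices with a common element are ordered by their other elements. The
outcome is the formula \eqref{eq:q}. Along the way we reprove the only
numbered statement of \citet{CI01}, their Lemma~1.

Other routes to cheap approximants in $G$ are known. \citet{OM} invert
the differential of $\Phi$ efficiently for specially ordered bases, which
leads to one-sided methods of high order. \citet{ZMK} and \citet{IZ}
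obtain $\Oh(n^3)$ algorithms from generalized polar decompositions, with
different factors. Our tools are classical. Solving an implicit equation
degree by degree in truncated power series is standard in automatic
differentiation \citep{GW}. Expanding products of exponentials in words
rather than commutators goes back at least to \citet{Chen} and is common
in the theory of splitting methods \citep{BCM}. The reordering of
rotations in Section~3 is familiar from cyclic Jacobi methods
\citep{Hansen}. What we add is the application of these tools to the
present problem, and the formula \eqref{eq:q}, of which we know no
earlier occurrence. All statements concern exact arithmetic, and we do
not claim that the constants in (c) are optimal.

\section{Coordinates of the second kind by series inversion}

The map $\Theta:\g\to G$ is analytic and $\Theta(X)=I+X+\Oh(\|X\|^2)$,
so its differential at $O$ is the identity on $\g=T_IG$. By the analytic
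inverse function theorem, $\Theta$ maps a neighbourhood of $O$
bijectively onto a neighbourhood of $I$ in $G$, with an analytic inverse.
(For $\Phi$ this is the usual construction of canonical coordinates of
the second kind \citep{Var}.) Hence, for small $|t|$,
\[
  X(t)=\Theta^{-1}(\e^{tB})=\sum_{r\ge1}A_rt^r,\qquad A_r\in\g.
\]
Put $X_p(t)=\sum_{r=1}^pA_rt^r$ and $X_0=O$. Since $X(t)$ depends only on
the product $tB$, so does $X_p(t)$.

Let $Y(t)$ be any $\g$-valued polynomial with $Y(0)=O$. On the segment
from $Y(t)$ to $X(t)$, the derivative of the matrix-valued function
$\Theta$ differs from the map $H\mapsto H$ by $\Oh(t)$. Integrating along
the segment,
\begin{equation}\label{eq:defect}
  \e^{tB}-\Theta(Y(t))=X(t)-Y(t)+\Oh\bigl(|t|\,\|X(t)-Y(t)\|\bigr).
\end{equation}
Therefore $\Theta(Y(t))$ has order $p$ precisely when
$Y(t)=X_p(t)+\Oh(t^{p+1})$. This gives existence and uniqueness in (a).

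The palindromic product satisfies $\Psi(-X)=\Psi(X)^{-1}$. For
$\Theta=\Psi$ we thus have $\Psi(-X(t))=\e^{-tB}=\Psi(X(-t))$, and local
injectivity shows that $X$ is odd. So is $X_p$, whence
$F(tB)F(-tB)=\Psi(X_p(t))\Psi(-X_p(t))=I$. This proves
Theorem~\ref{thm}(a).

To compute the coefficients, take $Y=X_{r-1}$ in \eqref{eq:defect}. The
right-hand side is $A_rt^r+\Oh(t^{r+1})$. Writing $[t^r]$ for the
coefficient of $t^r$, we obtain
\begin{equation}\label{eq:rec}
  A_r=\frac{B^r}{r!}-[t^r]\,\Theta(X_{r-1}(t)),\qquad r=1,2,\dots.
\end{equation}
This recursion replaces all the order conditions. By uniqueness, it
produces the same approximants as those of \citet{CI01}.

Clearly $A_1=B$. For the next terms, write $B=\sum_\nu\beta_\nu V_\nu$,
$C_\nu=\beta_\nu V_\nu$ and
\begin{equation}\label{eq:M}
  M_\nu=C_1+\dots+C_{\nu-1}+\tfrac12C_\nu.
\end{equation}
Since $[t^2]\,\Phi(tB)=\sum_{\mu<\nu}C_\mu C_\nu+\frac12\sum_\nu C_\nu^2$,
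the one-sided product has
\begin{equation}\label{eq:A2}
  A_2=\tfrac12B^2-\sum_\nu M_\nu C_\nu.
\end{equation}

\section{The choice of basis}

Suppose that the basis is local. We evaluate \eqref{eq:rec} by
multiplying the factors of $\Theta(X_{r-1}(t))$ from left to right,
modulo $t^{r+1}$. There are fewer than $2n^2$ factors. Each has the form
$E=\e^{\alpha(t)V}$ and agrees with $I$ outside a principal submatrix of
order at most $m$. Its coefficients up to $t^r$ follow from
$E'=\alpha'VE$, $E(0)=I$, in $\Oh(r^2)$ flops. Multiplication by $E$
changes at most $m$ columns of the running product, so it takes $\Oh(n)$
operations on truncated scalar polynomials, or $\Oh(r^2n)$ flops. One
matrix product gives $B^r$ from $B^{r-1}$. Thus $A_r$ and its coordinates
cost $\Oh(r^2n^3)$ flops, and $X_p$ costs $\Oh(p^3n^3)$.

For a numerical value of $t$, we evaluate the $\alpha_\nu(t)$ in
$\Oh(pn^2)$ flops and form $F(tB)$ by the same column operations in
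$\Oh(n^3)$. This proves Theorem~\ref{thm}(b). The three standard examples
below are local with $m=2$.

\medskip\noindent\textbf{The orthogonal group}\quad
The standard basis of $\so(n)$ consists of
$J_{ij}=\ve_i\ve_j\T-\ve_j\ve_i\T$, $i<j$, where $\ve_i$ is the $i$th unit
vector. The coordinates of a matrix are its entries above the diagonal,
and $\e^{xJ_{ij}}$ is a plane rotation. We label the terms of $B=(b_{ij})$
by unordered pairs, so that
\[
  C_{\{k,l\}}=b_{kl}\,\ve_k\ve_l\T+b_{lk}\,\ve_l\ve_k\T.
\]
The lexicographic order of the pairs obeys the rule
\begin{equation}\label{eq:rule}
  \{k,i\}\text{ precedes }\{k,l\}\quad\Longleftrightarrow\quad i<l
  \qquad(i,l\ne k),
\end{equation}
because $\min(k,i)$ and $\max(k,i)$ are both nondecreasing in $i$. Let
$\theta_s$ equal $1$, $\frac12$ or $0$ according as $s$ is positive, zero
or negative. By \eqref{eq:M} and \eqref{eq:rule}, for $k\ne l$ and all
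$i,j$,
\begin{equation}\label{eq:entries}
  (M_{\{k,l\}})_{ik}=\theta_{l-i}\,b_{ik},\qquad
  (M_{\{k,l\}})_{lj}=\theta_{k-j}\,b_{lj}.
\end{equation}
In particular, the $(i,j)$ entry of $\sum_\nu M_\nu C_\nu$ is
$\sum_{k\ne j}(M_{\{k,j\}})_{ik}b_{kj}=\theta_{j-i}(B^2)_{ij}$. By
\eqref{eq:A2}, the second-order one-sided approximant therefore has
\[
  \alpha_{ij}(t)=t\,b_{ij}-\tfrac12t^2(B^2)_{ij},\qquad i<j.
\]
These $\frac12n(n-1)$ inner products cost $n^3+\Oh(n^2)$ flops.

It remains to multiply the rotations. Rotations in disjoint coordinate
planes commute, so all orderings that obey \eqref{eq:rule} give the same
$\Phi$ and the same $\Psi$. One such ordering is by columns,
$\{1,2\},\{1,3\},\{2,3\},\{1,4\},\dots$. Use it to form $\Phi$ from left
to right. While the $j-1$ rotations with larger index $j$ are being
applied, the running product agrees with $I$ outside its leading
$j\times j$ block, so each of them costs $6j$ flops. We form $\Psi$
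likewise from the centre outwards, applying each rotation on both sides.
Summing $6j(j-1)$ over $j$,
\begin{equation}\label{eq:assembly}
  \Phi\text{ costs }2n^3+\Oh(n^2)\text{ flops},\qquad
  \Psi\text{ costs }4n^3+\Oh(n^2)\text{ flops}.
\end{equation}
This proves the first count in Theorem~\ref{thm}(c).

\medskip\noindent\textbf{The special linear group}\quad
The standard basis of $\spl(n)$ consists of $\ve_i\ve_j\T$, $i\ne j$, and
$\ve_i\ve_i\T-\ve_{i+1}\ve_{i+1}\T$, $i<n$. The coordinates of $B$ are its
off-diagonal entries and the partial sums $b_{11}+\dots+b_{ii}$.

\medskip\noindent\textbf{The Lorentz group}\quad
For $\so(n-1,1)$, and in particular for $\so(3,1)$, take $J_{ij}$,
$i<j<n$, together with $\ve_i\ve_n\T+\ve_n\ve_i\T$, $i<n$. The coordinates
are again the entries above the diagonal.

\section{Time symmetry and order four}

Let $\Theta=\Psi$. Since $X$ is odd, $A_2=A_4=O$, and only $A_3$ is needed
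for order four. By \eqref{eq:rec}, $-A_3$ is the cubic error term of the
Strang splitting $\Psi(tB)$.

\begin{lemma}\label{lem}
  Let $C_1,\dots,C_s$ be any $n\times n$ matrices with sum $B$, and define
  $M_\nu$ by \eqref{eq:M}. Then
  \[
    S(t)=\e^{tC_s/2}\cdots\e^{tC_2/2}\,\e^{tC_1}\,\e^{tC_2/2}\cdots
    \e^{tC_s/2}=\e^{tB}+t^3Q+\Oh(t^4),
  \]
  where
  \begin{align}
    Q&=\frac1{12}B^3-\frac14\sum_\nu M_\nu C_\nu M_\nu
       -\frac1{48}\sum_\nu C_\nu^3\label{eq:Q}\\
     &=\frac1{12}\sum_\nu[M_\nu,[M_\nu,C_\nu]].\label{eq:Qcomm}
  \end{align}
\end{lemma}

The proof is in the appendix. It follows that
$\log S(t)=tB+t^3Q+\Oh(t^4)$, and since
$[M_\nu,C_\nu]=[C_1+\dots+C_{\nu-1},C_\nu]$, the form \eqref{eq:Qcomm} is
Lemma~1 of \citet{CI01}. We shall use only \eqref{eq:Q}.

The time-symmetric approximant of order four is therefore
\[
  F(tB)=\Psi(tB-t^3Q).
\]
Now let $\g=\so(n)$, with the lexicographic order. By \eqref{eq:entries},
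\[
  \Bigl(\sum_\nu M_\nu C_\nu M_\nu\Bigr)_{ij}
  =\sum_{k\ne l}(M_{\{k,l\}})_{ik}\,b_{kl}\,(M_{\{k,l\}})_{lj}
  =\sum_{k,l}\theta_{k-j}\theta_{l-i}\,b_{ik}b_{kl}b_{lj}.
\]
Moreover $J_{ij}^3=-J_{ij}$, so \eqref{eq:Q} becomes
\begin{equation}\label{eq:q}
  Q_{ij}=\frac1{12}(B^3)_{ij}+\frac1{48}b_{ij}^3
  -\frac14\sum_{k,l}\theta_{k-j}\theta_{l-i}\,b_{ik}b_{kl}b_{lj}.
\end{equation}
In terms of the tails $\sigma_i^{kj}=\sum_{l\ge i}b_{kl}b_{lj}$ of the
inner product $(B^2)_{kj}$, the double sum equals
\begin{equation}\label{eq:tails}
  \frac12\sum_{k\ge j}\theta_{k-j}\,b_{ik}
  \bigl(\sigma_i^{kj}+\sigma_{i+1}^{kj}\bigr).
\end{equation}
We need $Q_{ij}$ only for $i<j$. Up to $\Oh(n^2)$ flops, the work is as
follows.
\begin{enumerate}
\item For each pair $j\le k$, compute
  $\sigma_n^{kj},\dots,\sigma_1^{kj}$ as a running sum, in $2n$ flops.
  The total is $n^3$. This also gives the symmetric matrix $B^2$, since
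  $(B^2)_{kj}=\sigma_1^{kj}$.
\item Accumulate \eqref{eq:tails}. There are $\frac16n^3+\Oh(n^2)$ triples
  $i<j\le k$. Each takes three flops, apart from a halving when $k=j$.
  The total is $\frac12n^3$.
\item Compute the entries of $B^3=B\cdot B^2$ above the diagonal, in $n^3$
  flops.
\end{enumerate}
Thus $Q$ costs $2\frac12n^3+\Oh(n^2)$ flops, against $7\frac12n^3$ for the
same matrix in \citet{CI01}. Adding the cost \eqref{eq:assembly} of $\Psi$
gives $6\frac12n^3+\Oh(n^2)$, and the proof of Theorem~\ref{thm} is
complete. If steps 1 and 2 are done together for each pair $(j,k)$, the
storage is $\Oh(n^2)$.

As an example that can be checked by hand, take $n=3$ and
$(b_{12},b_{13},b_{23})=(a,b,c)$. Both \eqref{eq:Qcomm} and \eqref{eq:q}
give
\[
  Q_{12}=\frac{a(b^2+c^2)}{24},\qquad
  Q_{13}=\frac{b(c^2-2a^2)}{24},\qquad
  Q_{23}=-\frac{c(a^2+b^2)}{12}.
\]

\section{Banded matrices}

\citet{CI01} also observed that, for tridiagonal $B$, the second-order
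approximant is determined in $\Oh(n)$ flops. The recursion \eqref{eq:rec}
extends this to any fixed order and bandwidth.

\begin{proposition}
  Let $\g$ be $\so(n)$ or $\spl(n)$, with the standard basis in any
  ordering, and suppose that $b_{ij}=0$ for $|i-j|>w$. For fixed $p$ and
  $w$, only $\Oh(n)$ factors of $\Theta(X_p(t))$ differ from $I$, and their
  polynomials $\alpha_\nu$ can be computed in $\Oh(n)$ flops.
\end{proposition}

\begin{proof}
  The matrix power series whose coefficient of $t^k$ vanishes in the
  positions $|i-j|>kw$, for every $k$, form an algebra containing
  $\e^{tB}$. Suppose that it contains $X_{r-1}$. Each off-diagonal position
  belongs to a single basis element, so the algebra contains each term
  $\alpha_\nu(t)V_\nu$ of $X_{r-1}$. It then contains each factor of
  $\Theta(X_{r-1}(t))$, each partial product and, by \eqref{eq:rec}, also
  $X_r$. By induction, only $\Oh(n)$ factors are nontrivial, and each
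  column of a truncated partial product has $\Oh(1)$ nonzero entries.
  Every multiplication by a factor therefore costs $\Oh(1)$ flops. The
  banded matrices $B^r$ and the coordinates of $A_r$ cost $\Oh(n)$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem}]
  For any product $\e^{tY_1}\cdots\e^{tY_N}$, put
  \[
    L_a=Y_1+\dots+Y_{a-1}+\tfrac12Y_a,\qquad
    R_a=\tfrac12Y_a+Y_{a+1}+\dots+Y_N.
  \]
  The coefficients of $t$, $t^2$ and $t^3$ in the product are
  \[
    \sum_aY_a,\qquad\sum_aL_aY_a,\qquad
    \sum_a\bigl(L_aY_aR_a-\tfrac1{12}Y_a^3\bigr).
  \]
  To see the last of these, note that $Y_bY_aY_c$, $b\le a\le c$, occurs in
  the product with weight $1$, $\frac12$ or $\frac16$ according as it has
  three, two or one distinct indices. Its weight in $L_aY_aR_a$ is $1$,
  $\frac12$ or $\frac14$, and $\frac14-\frac1{12}=\frac16$.

  Split the central factor of $S(t)$ in half, so that each $\frac12C_\nu$
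  occurs twice among the $Y_a$. For the two occurrences,
  $L_a=\frac12(B\mp M_\nu)$ and $R_a=\frac12(B\pm M_\nu)$. Together they
  contribute $C_\nu$, $\frac12BC_\nu$ and
  \[
    \tfrac14\bigl(BC_\nu B-M_\nu C_\nu M_\nu\bigr)-\tfrac1{48}C_\nu^3
  \]
  to the three coefficients. Summing over $\nu$ and subtracting the Taylor
  series of $\e^{tB}$ gives \eqref{eq:Q}.

  Finally,
  \[
    (M_\nu+\tfrac12C_\nu)^3-(M_\nu-\tfrac12C_\nu)^3
    =[M_\nu,[M_\nu,C_\nu]]+3M_\nu C_\nu M_\nu+\tfrac14C_\nu^3.
  \]
  Summed over $\nu$, the left-hand side telescopes to $B^3$, and
  \eqref{eq:Qcomm} follows.
\end{proof}

\end{document}
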